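\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\rad}{\mathfrak{R}}
\newcommand{\inn}[1]{\langle#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Data-dependent Multi-class Bounds without Shattering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lei, Dogan, Zhou and Kloft bound the generalization error of multi-class learning, for
any regularizer and any $\ell_\infty$-Lipschitz loss, by the worst-case Rademacher
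complexity of a scalar linear class times a factor $\log^{3/2}$. We give an elementary
proof that uses no combinatorial dimension and no lemma of Sauer--Shelah type. It
consists of a counting lemma and a reduction of the number of coordinates. We obtain
the same generality and the same dependency on every parameter, including the exponent
$3/2$, and we drop one hypothesis. We fall short in one respect: for a general
regularizer our absolute constant is far larger than the printed one. For all
$\ell_{2,p}$-norm and Schatten-$p$ norm regularizers, a classical perceptron argument
recovers the original error bounds with smaller constants.

\medskip
\textbf{Keywords}: Multi-class classification, Rademacher complexities, Covering
numbers, Vector contraction, Containers.
\end{abstract}

\section{Introduction}

A multi-class predictor gives a score to each of $c$ classes, and a loss function turns
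these scores into one number. When $c$ is large, the value of an error bound is decided
by its growth in $c$. Common losses, such as the multi-class hinge loss and the
multinomial logistic loss, are Lipschitz continuous with respect to (w.r.t.) the
$\ell_\infty$-norm with a constant independent of $c$.

The main result of Lei, Dogan, Zhou and Kloft \cite[Theorems 5 and 6]{ldzk} exploits
this property. It controls the Rademacher complexity (RC) of the loss class by the
worst-case RC of a scalar class on $nc$ points, where $n$ is the sample size. For the
multi-class support vector machine (MC-SVM) of Crammer and Singer, the resulting bound
is logarithmic in $c$. The difficult step is to bound $\ell_\infty$-norm covering
numbers (CNs) by the worst-case RC while losing only one logarithm. In \cite{ldzk} this
step is delegated to a quoted lemma on the fat-shattering dimension.

\subsection{Contributions in a Nutshell}

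We prove the required CN bound directly from the RC. The only outside ingredients are
five textbook facts on Rademacher averages, stated in Appendix~\ref{sec:tools}. The
main result of \cite{ldzk} follows, up to the value of its absolute constant. We do not
revisit the separate analysis by Gaussian complexities in \cite{ldzk}.

\section{Related Work and Contributions}

\subsection{Related Work}

\subsubsection{Related Work on Vector Contraction}

Maurer's inequality \cite{maurer} treats losses that are Lipschitz w.r.t.\ the
$\ell_2$-norm, and gives a factor $\sqrt c$ for the Crammer--Singer MC-SVM. For the
$\ell_\infty$-norm, \cite{ldzk} follows Srebro, Sridharan and Tewari \cite{sst} in
passing from the RC to CNs, then to the fat-shattering dimension, and back to the RC.
Foster and Rakhlin \cite{fr} prove a closely related contraction inequality by the same
route. They use an entropy theorem of Rudelson and Vershynin \cite{rv} and obtain the
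exponent $3/2+\delta$ for each $\delta>0$. For linear classes with a Euclidean
constraint, Zhang \cite{zhang} bounds the CNs directly by mistake bounds.

\subsubsection{Related Work on Covering Numbers}

The lemma quoted in \cite[Lemma 22(a)]{ldzk} states that a class with values in
$[-B,B]$ on $m$ points satisfies
\begin{equation}\label{eq:quoted}
  \log\mathcal N_\infty(\gamma)\leq\mathrm{fat}_\gamma\cdot\log(2eBm/\gamma).
\end{equation}
This is a strong assertion. The bound of Alon et al.\ \cite{abch} has $\log^2m$, and
that of \cite{rv} has $\log^{1+\delta}m$ at a radius of order $\gamma/\delta$; see the
comparison in \cite[Table 1]{ahmw}. Aiyer et al.\ \cite{aiyer} obtain $O(\log m)$ at
radii above $2\gamma$, with a constant depending on the dimension. They leave the radii
between $\gamma$ and $2\gamma$ as an open problem, which \eqref{eq:quoted} would
settle. We have not been able to verify \eqref{eq:quoted}, and we know of no earlier
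proof of the exponent $3/2$ for general regularizers that avoids it.

\subsection{Contributions of this Paper}

We replace both passages through the fat-shattering dimension by one observation. A
family of vectors that is separated on many coordinates has a large subfamily that is
separated, at a smaller scale, on far fewer coordinates. The gain in the logarithm of
the number of coordinates outweighs the loss of scale. Hence the best constant $\Omega$
in the CN bound satisfies $\Omega\leq\mathrm{const}+\Omega/2$.

Several ideas are borrowed. The scalar class on $nc$ points and the final chaining step
are as in \cite{ldzk}. Lemma~\ref{lem:container} follows the fingerprint scheme of the
container method \cite{bms,np}, used for halfspaces in \cite{bkms}, and its count is in
the style of sample compression \cite{lw}. Random choice of coordinates is standard in
entropy estimates \cite{rv}. The clustering in Lemma~\ref{lem:reduction} is Awerbuch's
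ball growing \cite{awerbuch}. Absorbing entropy at a smaller scale into a supremum is
familiar from the duality theory of entropy numbers \cite{bpst}. To our knowledge,
their combination into Theorem~\ref{thm:packing} is new.

\section{Main Results}

\subsection{Problem Setting}

We keep the setting of \cite{ldzk}. The sample $S=\{(\bx_i,y_i)\}_{i=1}^n$ is drawn
i.i.d.\ with labels in $\{1,\ldots,c\}$, and $\phi$ is a feature map into a Hilbert
space $H_K$. For $\bw=(\bw_1,\ldots,\bw_c)\in H_K^c$ put
$h^{\bw}(\bx)=(\inn{\bw_j,\phi(\bx)})_{j=1}^c$. Given any functional $\tau$ on $H_K^c$,
a number $\Lambda>0$ and losses $\Psi_y:\rbb^c\to\rbb_+$, the loss class is
\[
  F_{\tau,\Lambda}=\{(\bx,y)\mapsto\Psi_y(h^{\bw}(\bx)):\tau(\bw)\leq\Lambda\}.
\]
Let $B_\Psi$ be the supremum of the values of its members. For $0<\delta<1$ we wish to
bound
\[
  A_\tau=\sup_{f\in F_{\tau,\Lambda}}\Big[\ebb f(\bx,y)-\frac1n\sum_{i=1}^nf(\bx_i,y_i)\Big]
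  -3B_\Psi\sqrt{\frac{\log(2/\delta)}{2n}}.
\]

\subsection{Notations}

The $\epsilon_l$ are independent uniform signs, $\log$ is the natural logarithm, and
$\rad_S(F)=\ebb\sup_{f\in F}\frac1n\sum_i\epsilon_if(\bx_i,y_i)$. Let
$I=\{1,\ldots,n\}\times\{1,\ldots,c\}$ and $m=nc$. The score vectors and their
differences form the sets
\[
  T=\big\{(\inn{\bw_j,\phi(\bx_i)})_{(i,j)\in I}:\tau(\bw)\leq\Lambda\big\}\subset\rbb^I,
  \qquad D=T-T.
\]
The worst-case RC, written $\rad_{nc}(\widetilde H_\tau)$ in \cite{ldzk}, is
\[
  R=\max_{a_1,\ldots,a_m\in I}\ \frac1m\,\ebb\sup_{t\in T}\sum_{l=1}^m\epsilon_lt_{a_l},
  \qquad\text{and we set}\quad\sigma=4\sqrt m\,R.
\]
Let $\|\bw\|_{2,p}$ be the $\ell_p$-norm of $(\|\bw_j\|_2)_{j=1}^c$, and put
$B_\infty=\max_i\|\phi(\bx_i)\|_2$ and
$\hat B=B_\infty\sup_{\tau(\bw)\leq\Lambda}\|\bw\|_{2,\infty}$. We assume $R>0$ and
$\hat B<\infty$, so that the bounds below are defined. Note that
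$T\subset[-\hat B,\hat B]^I$, and hence $R\leq\hat B$.

For $U\subset I$ let $\|v\|_U=\max_{a\in U}|v_a|$, with $\|v\|_\emptyset=0$. A set is
\emph{$\gamma$-separated on $U$} if $\|t-t'\|_U>\gamma$ for all distinct members
$t,t'$. For real $u\geq0$, let $P(u,\gamma)$ be the largest size of a subset of $T$
that is $\gamma$-separated on some $U$ with $|U|\leq u$. A maximal $\gamma$-separated
subset of a set is a $\gamma$-cover of that set.

\subsection{Data-dependent Bounds by Covering Numbers}

The next two theorems correspond to Theorems 5 and 6 of \cite{ldzk}. All proofs are in
Section~\ref{sec:proofs}.

\begin{theorem}[RC of the loss class]\label{thm:rc}
There is an absolute constant $C$ such that, if every $\Psi_y$ is $L$-Lipschitz
w.r.t.\ the $\ell_\infty$-norm, then
\[
  \rad_S(F_{\tau,\Lambda})\leq CL\sqrt c\,R\Big(1+\log_2^{3/2}\frac{\hat Bn\sqrt c}{R}\Big).
\]
\end{theorem}

\begin{theorem}[Error bound for a general regularizer]\label{thm:risk}
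For such losses, with probability at least $1-\delta$,
\[
  A_\tau\leq2CL\sqrt c\,R\Big(1+\log_2^{3/2}\frac{\hat Bn\sqrt c}{R}\Big).
\]
\end{theorem}

Both come from the following estimate, whose proof applies to every bounded set
$T\subset\rbb^I$.

\begin{theorem}[Packing bound with one logarithm]\label{thm:packing}
There is an absolute constant $C_0$ such that, for all $u\geq0$ and $\gamma>0$,
\[
  \log P(u,\gamma)\leq C_0\,\frac{\sigma^2}{\gamma^2}\log\Big(2+\frac{u\gamma^2}{\sigma^2}\Big).
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
The hypothesis $\hat B_\Psi\leq2e\hat BncL$ of \cite{ldzk}, which restricts the size of
the losses on the sample, is not needed. On the other hand, \cite{ldzk} states
$C=16\sqrt{\log2}$. We do not prove this value for general $\tau$, and the constant
that our argument yields is astronomically large. Numerical applications should use
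Section~\ref{sec:applications}.
\end{remark}

\section{Applications}\label{sec:applications}

For the concrete regularizers of \cite{ldzk}, the perceptron cover, whose use for CNs
is due to Zhang \cite{zhang}, can replace Theorem~\ref{thm:packing}.

\begin{proposition}[Explicit constants]\label{prop:euclid}
Let $r=B_\infty\sup_{\tau(\bw)\leq\Lambda}\|\bw\|_{2,2}$. For losses as in
Theorem~\ref{thm:rc},
\[
  \rad_S(F_{\tau,\Lambda})\leq\frac{Lr}{\sqrt n}\Big(1+6\sqrt2\,\log_2^{3/2}(n\sqrt c)\Big).
\]
For $\tau=\|\cdot\|_{2,p}$ with $p\geq1$, Theorems~\ref{thm:rc} and~\ref{thm:risk} hold
with $C=12<16\sqrt{\log 2}$.
\end{proposition}

\begin{corollary}[$\ell_p$-norm and Schatten-$p$ norm MC-SVMs]\label{cor:norms}
Let $p\geq1$. Put $\bar c=c$ if $\tau=\|\cdot\|_{2,p}$. Put $\bar c=\min\{c,d\}$ if
$\phi$ is the identity on $\rbb^d$ and $\tau$ is the Schatten-$p$ norm. For losses as
in Theorem~\ref{thm:rc}, with probability at least $1-\delta$,
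\[
  A_\tau\leq\frac{17L\Lambda B_\infty\,\bar c^{\,\frac12-\frac1{\max(2,p)}}}{\sqrt n}
  \Big(1+\log_2^{3/2}(n\sqrt c)\Big).
\]
\end{corollary}

\begin{remark}[Comparison with the original applications]
Corollaries 9 and 10 of \cite{ldzk} have $27$ in place of $17$ and $\sqrt2n^{3/2}c$ in
place of $n\sqrt c$. They therefore follow, and so do the bounds derived from them.
These include the logarithmic dependency on $c$ for the Crammer--Singer MC-SVM,
multinomial logistic regression and the top-$k$ MC-SVM.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Packing Bound}

The worst-case RC enters only through the inequality
\begin{equation}\label{eq:type}
  \ebb\sup_{v\in D}\sum_{l=1}^k\epsilon_lv_{a_l}\leq\sigma\sqrt k
  \qquad(1\leq k\leq m,\ a_1,\ldots,a_k\in I).
\end{equation}
To see it, repeat each $a_l$ exactly $j=\lfloor m/k\rfloor\geq m/(2k)$ times and pad
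the list to length $m$. The signs of the $l$-th block add up to a symmetric variable of
mean absolute value at least $\sqrt{j/2}$, by Khintchine's inequality. Averaging these
absolute values and the padding signs inside the supremum gives, by Jensen's
inequality, $mR\geq\sqrt{j/2}\;\ebb\sup_{t\in T}\sum_{l\leq k}\epsilon_lt_{a_l}$.
Passing from $T$ to $D$ doubles the expectation, which proves \eqref{eq:type}.

The first lemma locates the large values of sparse functions.

\begin{lemma}[Containers]\label{lem:container}
Let $U$ be a nonempty finite set, $k\geq1$ an integer and $0<\eta\leq1$. Let $G$ be a
nonempty class of functions $U\to[0,1]$, each nonzero at no more than $\eta|U|$ points.
Suppose that
\[
  \ebb\sup_{g\in G}\sum_{l=1}^k\epsilon_lg(a_l)\leq k/4\qquad\text{for all }a_1,\ldots,a_k\in U.
\]
Then there are at most $\binom{|U|+k}{k}$ subsets of $U$, called containers, each of
size at most $\rho=3\eta^{1/4}|U|$, such that every set $\{g=1\}$ with $g\in G$ lies in
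a container.
\end{lemma}

\begin{proof}
Call a tuple of points of $U$ \emph{full} if some $g\in G$ equals $1$ at all its
entries. Fix one such \emph{witness} for each full tuple, including the empty one.

\textbf{Step 1}. There are at most $\rho^k$ full $k$-tuples. Indeed, let
$(a_1,\ldots,a_k)$ be full and put $E=\{l:\epsilon_l=1\}$. As $\ebb|E|=k/2$, some
choice of signs satisfies
\[
  \sup_{g\in G}\sum_l\epsilon_lg(a_l)\leq|E|-k/4.
\]
For the witness $g$ of the subtuple $(a_l)_{l\in E}$, this gives
$\sum_{l\notin E}g(a_l)\geq k/4$. So there is a set $E'$ of at least $k/4$ positions
outside $E$ whose entries lie in the support of $g$. There are at most $3^k$ pairs
$(E,E')$. Given the pair, the entries in $E$ determine $g$, which leaves at most
$\eta|U|$ choices for each entry in $E'$. The count is thus at most
$3^k\eta^{k/4}|U|^k=\rho^k$.

\textbf{Step 2}. Let $Z(\ba)$ be the number of full $k$-tuples that begin with the
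tuple $\ba$. If $\ba$ has length less than $k$ and $Z(\ba)>0$, put
\[
  U_{\ba}=\{a\in U:Z(\ba,a)\geq Z(\ba)/\rho\}.
\]
Since $\sum_aZ(\ba,a)=Z(\ba)$, we have $|U_{\ba}|\leq\rho$. The containers are these
sets and the empty set. The order of the entries of $\ba$ does not affect $U_{\ba}$, so
there are at most $\binom{|U|+k-1}{k-1}+1\leq\binom{|U|+k}{k}$ containers.

Suppose that some $\{g=1\}$ lies in no container. Choose successively
$a_{j+1}\in\{g=1\}\setminus U_{(a_1,\ldots,a_j)}$ for $j=0,\ldots,k-1$. Each prefix has
$Z>0$, since it can be completed with points of the nonempty set $\{g=1\}$. Then
$1=Z(a_1,\ldots,a_k)<\rho^{-k}Z(\emptyset)$, contradicting Step~1.
\end{proof}

The second lemma trades a set $U$ of coordinates for a fraction of $U$ and a small
sample.

\begin{lemma}[Fewer coordinates]\label{lem:reduction}
Let $\theta>0$, and let $k,b,s$ be positive integers with $k\geq16\sigma^2/\theta^2$
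and $q:=(3b)^8k\leq m$. For every finite $A\subset T$ and every $U\subset I$ there are
$A'\subset A$ and $U',V\subset U$ with
\[
  |U'|\leq|U|/b,\qquad|V|\leq q,\qquad|A|\leq\binom{|U|+k}{k}P(q,\theta)^{1/s}\,|A'|,
\]
such that, for all $t,t'\in A'$,
\begin{equation}\label{eq:dichotomy}
  \|t-t'\|_U>8\theta\quad\Longrightarrow\quad
  \|t-t'\|_{U'}>8\theta\ \text{ or }\ \|t-t'\|_V>\theta/s.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $U\neq\emptyset$. Let $\psi_j(x)=\min\{1,\max\{0,|x|/\theta-j\}\}$. This
function is $(1/\theta)$-Lipschitz, vanishes for $|x|\leq j\theta$ and equals $1$ for
$|x|\geq(j+1)\theta$.

\textbf{Step 1} (sampling). Draw $a_1,\ldots,a_q$ independently and uniformly from $U$.
Symmetrization, contraction and \eqref{eq:type} give
\[
  \ebb\sup_{v\in D}\Big[\frac1{|U|}\sum_{a\in U}\psi_2(v_a)-\frac1q\sum_{l=1}^q\psi_2(v_{a_l})\Big]
  \leq\frac{2\sigma}{\theta\sqrt q}\leq(3b)^{-4}=:\eta.
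\]
Fix a draw for which the supremum is at most $\eta$, and let $V=\{a_1,\ldots,a_q\}$.
Every $v\in D$ with $\|v\|_V\leq2\theta$ then has $|v_a|\geq3\theta$ for at most
$\eta|U|$ points $a\in U$. So the class
\[
  G=\{a\mapsto\psi_3(v_a):v\in D,\ \|v\|_V\leq2\theta\}
\]
meets the support condition of Lemma~\ref{lem:container}. By contraction and
\eqref{eq:type}, its Rademacher sums of length $k$ have expected supremum at most
$\sigma\sqrt k/\theta\leq k/4$. We obtain at most $\binom{|U|+k}{k}$ containers of size
at most $|U|/b$. For each such $v$, one of them contains
$\{a\in U:|v_a|\geq4\theta\}$.

\textbf{Step 2} (ball growing). Start with $Y=A$ and repeat the following until $Y$ is
empty. The set $Y$ is covered by $P(q,\theta)$ or fewer $\|\cdot\|_V$-balls of radius
$\theta$ with centers in $Y$. Hence there is $z\in Y$ for which the sets
\[
  Y_i=\{t\in Y:\|t-z\|_V\leq\theta+i\theta/s\},\qquad i=0,\ldots,s,
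\]
satisfy $|Y_s|\leq|Y|\leq P(q,\theta)|Y_0|$. For some $i<s$ we then have
$|Y_{i+1}|\leq P(q,\theta)^{1/s}|Y_i|$. Keep $Y_i$ as a \emph{cluster} with center $z$,
and remove $Y_{i+1}$ from $Y$.

The clusters together contain at least $|A|P(q,\theta)^{-1/s}$ points. In
$\|\cdot\|_V$, each of these points is within $2\theta$ of its center, and points in
different clusters are more than $\theta/s$ apart.

\textbf{Step 3} (pigeonhole). To each clustered point $t$ with center $z$, assign a
container for $v=t-z$ from Step~1. Let $U'$ be a most frequently assigned container,
and let $A'$ be the set of points assigned to it. The size bounds follow. If
$t,t'\in A'$ lie in different clusters, then $\|t-t'\|_V>\theta/s$. If they lie in the
same cluster, then both are within $4\theta$ of its center on $U\setminus U'$, so
$\|t-t'\|_{U\setminus U'}\leq8\theta$. This proves \eqref{eq:dichotomy}.
\end{proof}

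\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Let $\Omega$ be the least constant that can replace $C_0$ for the given set $T$. By
\eqref{eq:type} with $k=1$, the $\ell_\infty$-diameter of $T$ is at most $\sigma$. Thus
$P(u,\gamma)\leq\lceil\sigma/\gamma\rceil^m$, and $\Omega\leq m/\log2$ is finite.

To bound $\Omega$ it suffices to consider $\gamma<\sigma$ and $u\leq m$. Write
$\nu=\sigma^2/\gamma^2>1$ and $X=u/\nu$. Set $s=2304$ and $J=s^3$, and fix an absolute
constant $X_0\geq4$ such that
\begin{equation}\label{eq:X0}
  2+1025\cdot6^8(J+1)\,x^{8/J}\leq x^{9/J}\qquad\text{for all }x\geq X_0.
\end{equation}

\textbf{Case 1}: $X<X_0$. A $\|\cdot\|_U$-ball of radius $2\gamma$ is a union of
$4^{|U|}$ sets of diameter $\gamma$, so $P(u,\gamma)\leq4^uP(u,2\gamma)$. As
$2+4X\leq(2+X)^2$,
\[
  \log P(u,\gamma)\leq\nu X\log4+\frac{\Omega\nu}4\log(2+4X)
  \leq\Big(2X_0+\frac\Omega2\Big)\nu\log(2+X).
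\]

\textbf{Case 2}: $X\geq X_0$. Take
\[
  \theta=\gamma/8,\qquad k=\lceil1024\nu\rceil\leq1025\nu,\qquad
  b=\lceil X^{1/J}\rceil\leq2X^{1/J},\qquad q=(3b)^8k.
\]
By \eqref{eq:X0},
\begin{equation}\label{eq:small}
  2+(J+1)q/\nu\leq X^{9/J}.
\end{equation}
In particular $q\leq\nu X\leq m$, so Lemma~\ref{lem:reduction} applies.

Let $A_0\subset T$ be $\gamma$-separated on $U_0$, with $|U_0|\leq u$ and
$|A_0|=P(u,\gamma)$. Apply the lemma $J$ times, passing from $(A_{j-1},U_{j-1})$ to
$(A_j,U_j,V_j)$. Then $|U_J|\leq u/b^J\leq\nu\leq q$. By \eqref{eq:dichotomy}, the set
$A_J$ is $(\theta/s)$-separated on $U_J\cup V_1\cup\cdots\cup V_J$, which has at most
$(J+1)q$ elements. Each binomial coefficient that occurs is at most
$(e(1+X))^k\leq X^{2k}$. Therefore
\begin{align*}
  \log P(u,\gamma)
  &\leq2Jk\log X+\frac Js\log P(q,\theta)+\log P\big((J+1)q,\theta/s\big)\\
  &\leq2050J\nu\log X+\Big(\frac Js\cdot64+64s^2\Big)\Omega\nu\cdot\frac9J\log X\\
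  &=\Big(2050J+\frac\Omega2\Big)\nu\log X.
\end{align*}
The second line uses the definition of $\Omega$ and \eqref{eq:small}. The third uses
$576/s=576s^2/J=1/4$.

The two cases give $\Omega\leq\max\{2X_0,2050J\}+\Omega/2$. As $\Omega$ is finite, the
theorem holds with $C_0=\max\{4X_0,4100J\}$.
\end{proof}

\subsection{Proof of Bounds by Covering Numbers}

It remains to run the usual chaining argument, which we include for completeness.

\begin{lemma}[Chaining]\label{lem:chain}
Let $T\subset[-\beta,\beta]^I$, and suppose that for every $\gamma>0$ the set $T$ is
covered by at most $\exp(\kappa^2/\gamma^2)$ $\ell_\infty$-balls of radius $\gamma$.
For losses as in Theorem~\ref{thm:rc} and every integer $N\geq0$,
\[
  \rad_S(F_{\tau,\Lambda})\leq L\big(2^{-N}\beta+6N\kappa/\sqrt n\big).
\]
\end{lemma}

\begin{proof}
The map $\Psi(t)=(\Psi_{y_i}(t_{i,1},\ldots,t_{i,c}))_{i=1}^n$ is $L$-Lipschitz between
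the $\ell_\infty$-norms. Let $\gamma_j=2^{-j}\beta$ and $\pi_0(t)=0$. For $j\geq1$, let
$\pi_j(t)$ be a nearest center to $t$ in the cover of radius $\gamma_j$. Write
\[
  \Psi(t)=\Psi(0)+\sum_{j=1}^N\big[\Psi(\pi_j(t))-\Psi(\pi_{j-1}(t))\big]
  +\big[\Psi(t)-\Psi(\pi_N(t))\big].
\]
The first term contributes nothing to the RC, and the last at most $L\gamma_N$. The
$j$-th increment has $\ell_\infty$-norm at most $3L\gamma_j$ and takes at most
$\exp(2\kappa^2/\gamma_j^2)$ values. By Massart's lemma it contributes at most
$6L\kappa/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:rc} and~\ref{thm:risk}]
Let $\lambda=\log_2(\hat Bn\sqrt c/R)$. Since $R\leq\hat B$, we have $\lambda\geq0$ and
$m\leq4^\lambda$, so $\log(2+m)\leq2(1+\lambda)$. Recall that $P(m,\gamma)=1$ for
$\gamma\geq\sigma$. By Theorem~\ref{thm:packing}, Lemma~\ref{lem:chain} thus applies
with $\beta=\hat B$ and $\kappa^2=2C_0\sigma^2(1+\lambda)$. Taking
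$N=\lceil\lambda\rceil$ and using $\sigma/\sqrt n=4\sqrt c\,R$, we get
\[
  \rad_S(F_{\tau,\Lambda})\leq LR+24\sqrt{2C_0}\,L\sqrt c\,R\,(1+\lambda)^{3/2}
  \leq(1+48\sqrt{C_0})\,L\sqrt c\,R\,(1+\lambda^{3/2}).
\]
This is Theorem~\ref{thm:rc}. Theorem~\ref{thm:risk} follows by
Lemma~\ref{lem:tools}(e).
\end{proof}

\subsection{Proofs on Applications}

\begin{proof}[Proof of Proposition~\ref{prop:euclid}]
For $a=(i,j)$, let $\phi_a\in H_K^c$ have $\phi(\bx_i)$ in position $j$ and zeros
elsewhere, so that $t_a=\inn{\bw,\phi_a}$. Given $\bw$ with $\tau(\bw)\leq\Lambda$,
start from $\bw'=0$. While some $a$ has $|\inn{\bw-\bw',\phi_a}|>\gamma$, add
$\pm\gamma B_\infty^{-2}\phi_a$ to $\bw'$, with the sign of this inner product. Each
step lowers $\|\bw-\bw'\|_{2,2}^2$ by more than $\gamma^2/B_\infty^2$. So there are at
most $r^2/\gamma^2$ steps, and at most $(2m+1)^{r^2/\gamma^2}$ possible final vectors
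$\bw'$. Their score vectors form a $\gamma$-cover of $T$.

Apply Lemma~\ref{lem:chain} with $\beta=r$, $\kappa=r\sqrt{\log(2m+1)}$ and
$N=\lceil\frac12\log_2n\rceil$. If $n=1$, then $N=0$. If $n\geq2$, then $N\leq\log_2n$
and $\log(2m+1)\leq\log(n^2c+1)\leq2\log_2(n\sqrt c)$. The first claim follows.

For the second claim it suffices to show $r\leq\sqrt{2m}\,R$, because $R\leq\hat B$.
Fix $i$ with $\|\phi(\bx_i)\|_2=B_\infty$. If $p\leq2$, then $r=\Lambda B_\infty$.
Listing $(i,1)$ $m$ times gives $mR\geq r\sqrt{m/2}$ by Khintchine's inequality. If
$p>2$, then $r=\Lambda B_\infty c^{1/2-1/p}$. List each of $(i,1),\ldots,(i,c)$ $n$
times, and restrict the supremum to $\|\bw_j\|_2\leq\Lambda c^{-1/p}$ for all $j$. This
gives $mR\geq c^{1-1/p}\Lambda B_\infty\sqrt{n/2}=r\sqrt{m/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norms}]
Comparing the $\ell_2$- and $\ell_p$-norms of the block norms, or of the singular
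values, gives $r\leq\Lambda B_\infty\bar c^{\,1/2-1/\max(2,p)}$. Now use
Proposition~\ref{prop:euclid}, Lemma~\ref{lem:tools}(e) and $12\sqrt2<17$.
\end{proof}

\section{Conclusion}

The worst-case RC controls $\ell_\infty$-norm CNs with a single logarithm, and this can
be shown by counting, sampling and clustering. The multi-class bound of \cite{ldzk}
follows for every regularizer with the exponent $3/2$, independently of
\eqref{eq:quoted}. It remains to find an argument of this kind that gives a small
constant for every regularizer. Our proof uses the RC at all scales, so it does not
decide whether \eqref{eq:quoted} holds.

\appendix
\section{Standard Inequalities}\label{sec:tools}

Part (a) below is from \cite{szarek}. Parts (b)--(e) can be found in
\cite[Chapters 3 and 4]{mohri}.

\begin{lemma}\label{lem:tools}
\begin{enumerate}[(a)]
\item (Khintchine) $\ebb|\epsilon_1+\cdots+\epsilon_j|\geq\sqrt{j/2}$.
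\item (Scalar contraction) If $Q\subset\rbb^k$ is bounded and $\psi:\rbb\to\rbb$ is
$\ell$-Lipschitz, then
$\ebb\sup_{v\in Q}\sum_l\epsilon_l\psi(v_l)\leq\ell\,\ebb\sup_{v\in Q}\sum_l\epsilon_lv_l$.
\item (Symmetrization) If $a_1,\ldots,a_q$ are i.i.d.\ in a finite set and $G$ is a
bounded class of functions on that set, then
\[
  \ebb\sup_{g\in G}\Big[\ebb g(a_1)-\frac1q\sum_lg(a_l)\Big]
  \leq\frac2q\,\ebb\sup_{g\in G}\sum_l\epsilon_lg(a_l).
\]
\item (Massart) If $Q\subset[-\beta,\beta]^n$ is finite, then
$\ebb\max_{v\in Q}\frac1n\sum_i\epsilon_iv_i\leq\beta\sqrt{2\log|Q|/n}$.
\item (Generalization) With probability at least $1-\delta$,
$A_\tau\leq2\rad_S(F_{\tau,\Lambda})$.
\end{enumerate}
\end{lemma}

\end{document}
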